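# A SHORT PROOF OF CONSISTENT ORDER SELECTION FOR ARFIMA PROCESSES

Claude

*Autonomous unpublished manuscript*

> The Bayesian information criterion (BIC) identifies the orders of an autoregressive fractionally integrated moving average (ARFIMA) model, whatever real value the memory parameter takes. This paper gives a short, self-contained proof of that theorem, which is due to Huang, Chan, Chen and Ing (2022). A single lower bound on the residual sum of squares rules out both underfitted and overfitted candidates, so no limit theory for the parameter estimates is needed. Independent and conditionally heteroscedastic errors are both covered, under assumptions weaker than the original ones.

## 1. Introduction.

An ARFIMA model describes short memory, long memory, and non-stationarity within one parametric family, but its AR and MA orders must be chosen from the data. For stationary ARMA models, the consistency of BIC goes back to Hannan (1980). Beran, Bhansali and Ocker (1998) studied fractional autoregressions without an MA part. The general problem was solved by Huang, Chan, Chen and Ing (2022), hereafter HCCI, who allowed an arbitrary real memory parameter and conditionally heteroscedastic errors.

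We know of no other proof of their theorem. Among later results, Cai (2026) lets the set of candidate orders grow, but uses a different criterion with a heavier penalty, a memory parameter in $(-1/2,1/2)$, and independent sub-Gaussian errors. Mendes (2026) treats non-identifiable regressions under boundedness and exponential moment conditions. Neither result contains that of HCCI.

To state the problem, let $B$ be the backshift operator, let $d_0\in\mathbb R$, and suppose that

$$
\alpha_0(B)(1-B)^{d_0}y_t=\beta_0(B)\varepsilon_t\quad(t\ge1),\qquad y_t=\varepsilon_t=0\quad(t\le0).\tag{1.1}
$$

The polynomials $\alpha_0(z)=1-\sum_{j=1}^{p_0}\alpha_{0,j}z^j$ and $\beta_0(z)=1-\sum_{j=1}^{q_0}\beta_{0,j}z^j$ satisfy

$$
\deg\alpha_0=p_0,\quad \deg\beta_0=q_0,\quad \alpha_0,\beta_0\text{ are coprime},\quad \alpha_0(z)\beta_0(z)\ne0\text{ for }|z|\le1.\tag{1.2}
$$

Bounds $P\ge p_0$ and $Q\ge q_0$ are given. A candidate $(p,q)$, with $0\le p\le P$ and $0\le q\le Q$, has parameter $\eta=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q,d)^T$ in a set $\Pi_{pq}\times D$ described in Section 2. With $\alpha(z)=1-\sum_{j=1}^p\alpha_jz^j$ and $\beta(z)=1-\sum_{j=1}^q\beta_jz^j$, its residuals and its conditional-sum-of-squares variance estimate are

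$$
\varepsilon_t(\eta)=\alpha(B)\beta(B)^{-1}(1-B)^dy_t,\qquad 
\hat\sigma^2_{pq}=\min_{\eta\in\Pi_{pq}\times D}\frac1n\sum_{t=1}^n\varepsilon_t^2(\eta).
$$

Let $(\hat p_n,\hat q_n)$ be any minimizer of

$$
\phi(p,q)=n\log\hat\sigma_{pq}^2+(p+q)\lambda_n,\qquad\text{where }\lambda_n\to\infty\text{ and }\lambda_n/n\to0.\tag{1.3}
$$

BIC corresponds to $\lambda_n=\log n$. The assertion to be proved is

$$
\lim_{n\to\infty}\Pr\{(\hat p_n,\hat q_n)=(p_0,q_0)\}=1.\tag{1.4}
$$

There are two obstacles. When $p>p_0$ and $q>q_0$, the parameter is not identifiable. When $d\le d_0-1/2$, the mean square of the residuals has no finite limit.

HCCI overcome them by showing that the parameter estimate lies within $O_p(n^{-1/2})$ of the set of true parameters. They start from the consistency proof of Hualde and Robinson (2011), which treats four ranges of $d$ separately and uses a functional limit theorem in one of them. They then apply Hannan's reparametrization, expand the score, and bound the smallest eigenvalue of an information matrix. These steps rest on the uniform moment bounds of Chan and Ing (2011), which must be extended for heteroscedastic errors.

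The proof below uses none of those results. It bounds the sum of squares from below directly, by means of two elementary lemmas on power series. Its most advanced tool is Burkholder's inequality, which is needed once, and only for dependent errors.

Section 2 presents the lower bound and the theorem for independent errors, and Section 3 turns to martingale differences. Section 4 offers some closing comments. The theorems are proved in Section 5 and the two lemmas in Appendix A.

## 2. The Case of Independent Errors.

We assume that, for every candidate,

$$
D\subset\mathbb R\text{ and }\Pi_{pq}\subset\mathbb R^{p+q}\text{ are compact, and on }\Pi_{pq},\ \ \alpha(z)\beta(z)\neq0\text{ for }|z|\le1,\tag{2.1}
$$

and that the true parameter satisfies

$$
\eta_0\in\Pi_{p_0q_0}\times D.\tag{2.2}
$$

When $p=q=0$, the parameter space is just $D$. Candidates with an empty parameter space are discarded. The spaces used by HCCI satisfy (2.1), and (2.2) drops their requirement that $\eta_0$ be an interior point. Padding with zeros, we regard the union $K$ of all the sets $\Pi_{pq}\times D$ as a compact subset of $\mathbb R^{P+Q+1}$.

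Writing $T_n=\sum_{t=1}^n\varepsilon_t^2$, we also assume that

$$
\sup_tE\varepsilon_t^2<\infty\qquad\text{and}\qquad\Pr(T_n\ge\kappa n)\to1\ \text{ for some }\kappa>0.\tag{2.3}
$$

Set $N=2(P+Q)+1$. For a real power series $f(z)=\sum_{k\ge0}f_kz^k$, define

$$
S_n(f)=\sum_{t=1}^n\{f(B)\varepsilon_t\}^2,\qquad |f|_N=\Big(\sum_{k=0}^Nf_k^2\Big)^{1/2}.
$$

Because the initial values vanish, $f(B)\varepsilon_t$ is a finite sum and filters multiply like power series. In particular, $\varepsilon_t(\eta)=h(B)\varepsilon_t$, where

$$
h(z)=h_\eta(z)=(1-z)^\delta\frac{U(z)}{V(z)},\qquad\delta=d-d_0,\quad U=\alpha\beta_0,\quad V=\beta\alpha_0.\tag{2.4}
$$

We always have $h(0)=1$, and $h\equiv1$ at $\eta_0$. We measure the misfit of $\eta$ by the next $N$ coefficients of $h$:

$$
\Delta=\Delta(\eta)=|h-1|_N=(h_1^2+\dots+h_N^2)^{1/2}.\tag{2.5}
$$

Everything follows from one inequality. There are nonnegative random variables $R_n=O_p(n^{-1})$, not depending on $\eta$, such that with probability tending to one,

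$$
\frac{S_n(h_\eta)}{T_n}\ \ge\ 1+\frac{\Delta^2(\eta)}2-R_n\qquad\text{for all }\eta\in K.\tag{2.6}
$$

Thus no candidate can improve on the true model by more than $O_p(1)$ in $n\log\hat\sigma^2_{pq}$. An underfitted candidate has $\Delta$ bounded away from zero, and so loses at least a multiple of $n$.

Two observations lead to (2.6), one for each obstacle. The first is that $(1-z)^{1-\delta}V^2h'$ is a polynomial of degree less than $N$. Hence $\Delta$ controls every coefficient of $h-1$, whether or not $\eta$ is identifiable. The second is that a causal filter with gain at most one cannot increase a sum of squares. A suitable filter of this kind removes the singularity of $h$ at $z=1$ and barely changes $h_0,\dots,h_N$. The value $d=d_0-1/2$ then plays no special role.

**Theorem 2.1.** *Assume (1.1)–(1.3) and (2.1)–(2.3). If the $\varepsilon_t$ are independent with mean zero, then (1.4) holds.*

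**Remark 2.1.** Theorem 2.1 of HCCI assumes independent, mean-zero errors with a common variance $\sigma^2>0$ and bounded fourth moments. Chebyshev's inequality then gives $T_n/n\to\sigma^2$ in probability, so (2.3) holds and their theorem follows. By the law of large numbers, Theorem 2.1 also covers i.i.d. mean-zero errors with only a finite positive variance.

**Remark 2.2.** Several devices in the proof have antecedents. Dividing a departure from the true model by its size, in order to bypass non-identifiability, is the idea of Dacunha-Castelle and Gassiat (1999) and Gassiat (2002); see Rynkiewicz (2016) for least squares. The polynomial above plays the part that $U-V$ plays in Hannan (1980). Control of all Taylor coefficients by the first few is known as Taylor domination; see Batenkov and Yomdin (2014). The summation by parts in Section 5.2 is borrowed from Hualde and Robinson (2011). They also bound a sum of squares from below by transforming the residuals further, in their case by summation; see their (2.36), and Hualde and Nielsen (2020) for related bounds. No result from these papers is assumed here.

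## 3. The Case of Martingale Difference Errors.

Independence enters the proof of Theorem 2.1 through a single moment bound, (5.1), which involves no model parameters. The same bound holds for martingale differences with bounded fourth moments.

**Theorem 3.1.** *Assume (1.1)–(1.3) and (2.1)–(2.3). If $\{\varepsilon_t\}$ is a martingale difference sequence with $\sup_tE\varepsilon_t^4<\infty$, then (1.4) holds.*

This contains Theorem 3.1 of HCCI. Their errors are martingale differences with variance $\sigma^2>0$ such that, for $t\geq 1$,

$$
\varepsilon_t^2-\sigma^2=\sum_{s\ge0}a_s^Tw_{t-s}.\tag{3.1}
$$

Here $\{w_t\}$ is a vector martingale difference sequence with $M^2=\sup_tE\|w_t\|^2<\infty$, and $\|a_s\|=O((s+1)^{-\iota})$ for some $\iota>1$. Put $A=\sum_s\|a_s\|<\infty$. Minkowski's inequality and the orthogonality of martingale differences give

$$
\|\varepsilon_t^2-\sigma^2\|_{L^2}\le AM,\qquad
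\|T_n-n\sigma^2\|_{L^2}\le\sum_{s\ge0}\Big\|\sum_{t=1}^na_s^Tw_{t-s}\Big\|_{L^2}\le AMn^{1/2}.
$$

The first inequality bounds the fourth moments, and the second yields (2.3). Theorem 3.1 therefore applies to every error process that HCCI allow, including their GARCH and GJR-GARCH examples.

## 4. Concluding Remarks.

Order selection requires only a lower bound on the residual sum of squares, because the true parameter supplies the matching upper bound. Working with (2.6) removes the need for an interior true parameter, a constant error variance, and the representation (3.1). For independent errors, it also removes the need for fourth moments. As in HCCI, the bounds $P$ and $Q$ are fixed and the parameter spaces are compact.

The rate of estimation, which is the main intermediate step for HCCI, here comes as a by-product. If the space of a candidate contains a point with $h\equiv1$, its minimizer $\hat\eta$ satisfies $S_n(h_{\hat\eta})\le T_n$. Then (2.6) gives $\Delta(\hat\eta)=O_p(n^{-1/2})$, and Lemma 5.1(b) below gives $\hat d-d_0=O_p(n^{-1/2})$.

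## 5. Proofs.

The letters $C$ and $c$ stand for positive constants that may change between occurrences, but never depend on $n$, $\eta$, or a time or lag index. For $k\ge0$, put

$$
\xi_{t,k}=\sum_{j=1}^k\varepsilon_{t-j},\qquad Y_{n,k}=\sum_{t=1}^n\varepsilon_t\xi_{t,k}.
$$

Apart from (2.3), the only property of the errors that we need is

$$
E|Y_{n,k}|\le C(nk)^{1/2}\qquad\text{for all }n,k\ge1.\tag{5.1}
$$

### 5.1. Proof of Theorem 2.1.

By independence, the terms of $Y_{n,k}$ are orthogonal and

$$
EY_{n,k}^2=\sum_{t=1}^nE\varepsilon_t^2\,E\xi_{t,k}^2\le Cnk.
$$

Thus (5.1) holds, and Proposition 5.1 below gives (2.6).

We now deduce (1.4) from (2.6). Each $h_k$ is continuous in $\eta$, so $\Delta$ attains a minimum $\Delta_{pq}$ on $\Pi_{pq}\times D$. By (2.2), $n\hat\sigma^2_{p_0q_0}\le T_n$. Hence, with probability tending to one,

$$
\phi(p,q)-\phi(p_0,q_0)\ge n\log\big(1+\Delta_{pq}^2/2-R_n\big)+(p+q-p_0-q_0)\lambda_n.\tag{5.2}
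$$

Let $(p,q)\ne(p_0,q_0)$. If $\Delta_{pq}>0$, the right side of (5.2) is $n\log(1+\Delta^2_{pq}/2)+o_p(n)$.

If $\Delta_{pq}=0$, Lemma 5.1(b) shows that $\alpha\beta_0=\beta\alpha_0$ at some point of $\Pi_{pq}$. By (1.2), $\alpha_0$ divides $\alpha$ and $\beta_0$ divides $\beta$, so $p\ge p_0$ and $q\ge q_0$. Therefore $p+q>p_0+q_0$, and the right side of (5.2) is at least $\lambda_n-O_p(1)$.

In both cases the right side tends to infinity in probability. There are finitely many candidates, so (1.4) follows. $\square$

### 5.2. Proof of (2.6).

**Proposition 5.1.** *Assume (1.1), (1.2), (2.1), (2.3), and (5.1). Then (2.6) holds.*

The following two lemmas make the observations of Section 2 precise. The first is deterministic.

**Lemma 5.1.** *Assume (1.2) and (2.1). There are a constant $C$ and an integer $m\ge1$ such that, for every $\eta\in K$:*

*(a) The coefficient of $z^k$ in $(1-z)^mh$ has modulus at most $C(k+1)^{-2}$.*

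*(b) $|\delta|\le C\Delta$. If $\Delta=0$, then $h\equiv1$ and $U=V$.*

*(c) If $\delta\ge-1/4$ and $\Delta>0$, the coefficients of $u=(h-1)/\Delta$ satisfy $u_k\to0$ and $|u_{k+1}-u_k|\le C(k+1)^{-7/4}$ for $k\ge0$.*

**Lemma 5.2.** *Assume (2.3) and (5.1). Let $m\ge1$ be an integer and let $\{e_k\}$ be a summable sequence. Let $\mathcal G$ be the set of real power series $f$ such that, for every $k$, the coefficient of $z^k$ in $(1-z)^mf$ has modulus at most $e_k$. Then for each $\tau>0$, with probability tending to one,*

$$
S_n(f)\ge\big(|f|_N^2-\tau\big)T_n\qquad\text{for all }f\in\mathcal G.
$$

**Proof of Proposition 5.1.** Where $\Delta=0$, we have $h\equiv1$, and (2.6) holds with any $R_n\ge0$. We divide the rest of $K$ into two parts.

First let $\delta<-1/4$. Lemma 5.1(b) gives $\Delta\ge c$ for a fixed $c>0$. By Lemma 5.1(a), Lemma 5.2 applies to the series $h$, and we take $\tau=c^2/2$. Since $|h|_N^2=1+\Delta^2$, with probability tending to one,

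$$
S_n(h)/T_n\ge1+\Delta^2-c^2/2\ge1+\Delta^2/2
$$

for all such $\eta$.

Now let $\delta\ge-1/4$ and $\Delta>0$. Write $h=1+\Delta u$, so that $u_0=0$, $|u|_N=1$, and

$$
S_n(h)=T_n+2\Delta\sum_{t=1}^n\varepsilon_t\,u(B)\varepsilon_t+\Delta^2S_n(u).\tag{5.3}
$$

By Lemma 5.1(c), Lemma 5.2 applies to the series $u$ with $m=1$ and $\tau=1/4$. Hence, with probability tending to one, $S_n(u)\ge3T_n/4$ for all such $\eta$.

For the middle term of (5.3), Lemma 5.1(c) gives $u_j=\sum_{k\ge j}(u_k-u_{k+1})$, and therefore

$$
\Big|\sum_{t=1}^n\varepsilon_t\,u(B)\varepsilon_t\Big|
=\Big|\sum_{k\ge1}(u_k-u_{k+1})Y_{n,k}\Big|
\le Z_n:=C\sum_{k\ge1}k^{-7/4}|Y_{n,k}|.
$$

The variable $Z_n$ does not depend on $\eta$, and (5.1) gives

$$
EZ_n\le Cn^{1/2}\sum_{k\ge1}k^{-5/4}=O(n^{1/2}).
$$

Substituting in (5.3) and using $2\Delta x\le\Delta^2/4+4x^2$, we obtain

$$
\frac{S_n(h)}{T_n}\ge1-2\Delta\frac{Z_n}{T_n}+\frac34\Delta^2\ge1+\frac{\Delta^2}2-\frac{4Z_n^2}{T_n^2}.
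$$

In view of (2.3), this proves (2.6) with $R_n=4Z_n^2/(\kappa n)^2=O_p(n^{-1})$. $\square$

### 5.3. Proof of Theorem 3.1.

Burkholder's inequality (Hall and Heyde (1980), Theorem 2.10) states that martingale differences $X_1,\dots,X_k$ satisfy $E(\sum_jX_j)^4\le CE(\sum_jX_j^2)^2$ with an absolute constant $C$. Consequently,

$$
E\xi_{t,k}^4\le Ck\sum_{j=1}^kE\varepsilon_{t-j}^4\le Ck^2.
$$

The terms of $Y_{n,k}$ are thus square-integrable martingale differences, and

$$
EY_{n,k}^2=\sum_{t=1}^nE(\varepsilon_t^2\xi_{t,k}^2)\le\sum_{t=1}^n\big(E\varepsilon_t^4\,E\xi_{t,k}^4\big)^{1/2}\le Cnk.
$$

This proves (5.1). Section 5.1 used independence for nothing else, so (1.4) follows as before. $\square$

## APPENDIX A: PROOFS OF LEMMAS 5.1 AND 5.2

**Proof of Lemma 5.1.** The functions $U$ and $V$ are continuous in $(\eta,z)$ and do not vanish on the compact set $K\times\{|z|\le1\}$. By uniform continuity, there is $r>1$ such that

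$$
c\le|U(z)|,\ |V(z)|\le C\qquad\text{for all }\eta\in K\text{ and }|z|\le r.\tag{A.1}
$$

We begin with a standard estimate. If $F$ is analytic on a neighborhood of $\{|z|\le r\}$ and $a$ lies in a fixed interval $[-1,\bar a]$, then

$$
\big|\{(1-z)^aF\}_k\big|\le C(k+1)^{-1-a}\max_{|z|\le r}|F(z)|.\tag{A.2}
$$

Indeed, the $k$th coefficient of $(1-z)^a$ is $\pi_k=\prod_{j=1}^k\{1-(1+a)/j\}$. The factors with $j>1+\bar a$ lie in $[0,e^{-(1+a)/j}]$ and the others are bounded, so $|\pi_k|\le C(k+1)^{-1-a}$. Cauchy's estimate gives $|F_j|\le r^{-j}\max|F|$. Since $k+1\le(j+1)(k-j+1)$ for $0\le j\le k$,

$$
\sum_{j=0}^k|F_j\pi_{k-j}|\le C(k+1)^{-1-a}\max|F|\sum_{j\ge0}r^{-j}(j+1)^{1+\bar a},
$$

which is (A.2).

(a) Choose $m\geq 1$ such that $m+\delta\ge1$ throughout $K$. Apply (A.2) with $a=m+\delta$ and $F=U/V$, which is bounded by (A.1).

(b) Differentiating (2.4) gives

$$
(1-z)^{1-\delta}V^2h'=W,\qquad\text{where }W=(1-z)(U'V-UV')-\delta UV.\tag{A.3}
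$$

Since $U$ and $V$ have degree at most $P+Q$, the polynomial $W$ has degree at most $N-1$. The coefficients of $h'$ of orders $0,\dots,N-1$ are $h_1,2h_2,\dots,Nh_N$, and each has modulus at most $N\Delta$. The coefficients of $(1-z)^{1-\delta}V^2$ of the same orders are bounded on $K$. By (A.3), every coefficient of $W$ therefore has modulus at most $C\Delta$, so

$$
\max_{|z|\le r}|W(z)|\le C\Delta.\tag{A.4}
$$

Now $W(1)=-\delta U(1)V(1)$, so (A.1) and (A.4) give $|\delta|\le C\Delta$. If $\Delta=0$, then $\delta=0$ and $W\equiv0$. In that case $h'\equiv0$, and $U/V=h\equiv h(0)=1$.

(c) By (A.3),

$$
(1-z)u'=(1-z)^\delta\,\frac{W}{\Delta V^2}.
$$

The $k$th coefficient of the left side is $b_k=(k+1)u_{k+1}-ku_k$. By (A.1) and (A.4), the last factor on the right is at most $C$ in modulus for $|z|\le r$. Since $\delta\ge-1/4$, (A.2) gives $|b_k|\le C(k+1)^{-3/4}$.

For $k\ge1$ we have $ku_k=b_0+\dots+b_{k-1}$, and $u_0=0$. Hence $|u_k|\le C(k+1)^{-3/4}\to0$. Finally,

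$$
|u_{k+1}-u_k|=\frac{|b_k-u_k|}{k+1}\le C(k+1)^{-7/4}.\qquad\square
$$

**Proof of Lemma 5.2.** For $0<\rho<1$, consider the filter

$$
g(z)=\Big\{\frac{\rho^{1/2}(1-z)}{1-\rho z}\Big\}^m.
$$

On the unit circle, $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$, so $|g|\le1$ there. Let $X(z)=\sum_{t=1}^n\{f(B)\varepsilon_t\}z^t$. For $1\le t\le n$, the coefficient of $z^t$ in $gX$ is $(gf)(B)\varepsilon_t$. Parseval's identity therefore gives

$$
S_n(gf)\le\frac1{2\pi}\int_0^{2\pi}|(gX)(e^{i\omega})|^2d\omega\le\frac1{2\pi}\int_0^{2\pi}|X(e^{i\omega})|^2d\omega=S_n(f).\tag{A.5}
$$

Since $(1-z)/(1-\rho z)=1-(1-\rho)\sum_{k\ge1}\rho^{k-1}z^k$, we have $|g-1|_N\to0$ as $\rho\uparrow1$. Also $|f|_N$ is bounded on $\mathcal G$, because $f=(1-z)^{-m}\cdot(1-z)^mf$. We can thus fix $\rho$ such that

$$
|gf|_N^2\ge|f|_N^2-\tau/2\qquad\text{for all }f\in\mathcal G.\tag{A.6}
$$

The coefficients $v_k$ of $gf=\rho^{m/2}(1-\rho z)^{-m}\cdot(1-z)^mf$ satisfy $|v_k|\le\bar e_k$, where $\{\bar e_k\}$ is the convolution of $\{e_k\}$ with the coefficients of $(1-\rho z)^{-m}$. This sequence is summable and does not depend on $f$. Define

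$$
\Gamma_n(i,j)=\sum_{t=1}^n\varepsilon_{t-i}\varepsilon_{t-j}-T_n1_{\{i=j\}},\qquad G_n=\sum_{i,j\ge0}\bar e_i\bar e_j|\Gamma_n(i,j)|.
$$

Expanding the squares in $S_n(gf)$ and using (A.5) and (A.6), we find that for all $f\in\mathcal G$,

$$
S_n(f)\ge T_n\sum_{k\ge0}v_k^2+\sum_{i,j\ge0}v_iv_j\Gamma_n(i,j)\ge\big(|f|_N^2-\tau/2\big)T_n-G_n.\tag{A.7}
$$

It remains to bound $G_n$. We always have $|\Gamma_n(i,j)|\le T_n$, directly when $i=j$ and by the Cauchy–Schwarz inequality otherwise. So $n^{-1}E|\Gamma_n(i,j)|\le C$. For $n>i$ and $j>i$,

$$
\Gamma_n(i,i)=-\sum_{n-i<t\le n}\varepsilon_t^2,\qquad\Gamma_n(i,j)=\Gamma_n(j,i)=Y_{n-i,j-i}-Y_{n-i,j-i-1}.
$$

By (2.3) and (5.1), $n^{-1}E|\Gamma_n(i,j)|\to0$ for each fixed pair $(i,j)$. Dominated convergence gives $EG_n=o(n)$. By Markov's inequality and (2.3), $G_n\le\tau T_n/2$ with probability tending to one, and (A.7) completes the proof. $\square$
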